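# A Short Proof of the Decomposition of GR(1) Games with Singleton Liveness Guarantees

Claude

*Autonomous unpublished manuscript*

*Abstract*— Synthesis from temporal logic is easier to scale when a specification splits into parts that can be solved separately. Dathathri and Murray showed that a finite GR(1) game with $n$ liveness guarantees, each true in exactly one state, splits into $n+1$ independent reachability games under the same liveness assumptions. We give a direct proof in two paragraphs, with no auxiliary winning condition, fixed-point formula or determinacy theorem. The equality of winning sets on which the original proof rests follows as a corollary, once its printed formula is corrected. If all guarantees name the same state, the reachability games must ask for their target after at least one move. An example shows that this proviso is necessary.

## I. INTRODUCTION

Motion planning tasks such as patrol and rendezvous require a robot to return to certain configurations again and again, while an uncontrolled agent moves around it. The *Generalized Reactivity (1)* (GR(1)) fragment of linear temporal logic expresses such tasks as a game. The system must meet each of its liveness guarantees infinitely often, provided that the environment does the same for its liveness assumptions. The standard algorithm evaluates three nested fixed points [1], [7], the outermost of which couples the guarantees to one another.

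In [4], Dathathri and Murray remove this coupling when each guarantee holds in a single state. They reduce the GR(1) game to $n+1$ reachability games that can be solved in parallel. Their proof introduces an auxiliary winning condition and shows that it has the same winning set as the GR(1) condition. A second argument then relates the auxiliary condition to the reachability games.

Related reductions have been studied in other settings. In [3], GR(1) synthesis is parallelized by partitioning the states into equicontrollable sets and solving a further synthesis problem to compose the strategies. In [5], Fijalkow and Horn solve games in which each of several singleton targets must be visited once, by ordering the targets and chaining attractor strategies. In [2], this is extended to games with a few larger targets. The games in [2] and [5] have neither liveness assumptions nor recurring goals.

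The contribution of this paper is a shorter, self-contained proof of the decomposition in [4, Lemma 3]. Its ingredients are known. The chained strategy is that of [4, Section IV], and restarting a strategy at a goal appears in [4, Appendix II]. It is also standard in the theory of infinite games (see [6] for background) that a winning strategy for a prefix-independent condition never leaves the winning set. We apply these ideas to the GR(1) condition itself, which makes the auxiliary condition and both strategy constructions in the appendices of [4] unnecessary.

## II. PRELIMINARIES

This section fixes the model, which follows [1] and [4].

### A. Game Structures

Let $\mathrm{AP}$ be a finite set of propositions, partitioned into $\mathrm{AP}_{\mathrm{env}}$ and $\mathrm{AP}_{\mathrm{sys}}$. The set of states is $\Sigma=2^{\mathrm{AP}}$, and $[[\xi]]$ is the set of states satisfying a Boolean formula $\xi$. A *game structure* has an initial condition $\theta$ and transition rules $\rho^{\mathrm{env}}$ and $\rho^{\mathrm{sys}}$. A move from a state $s$ has two parts:

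- The environment picks a *valid input*, that is, $x\subseteq \mathrm{AP}_{\mathrm{env}}$ with $(s,x)\models\rho^{\mathrm{env}}$.
- The system picks a *valid output*, that is, $y\subseteq \mathrm{AP}_{\mathrm{sys}}$ with $(s,x,y)\models\rho^{\mathrm{sys}}$.

The next state is $x\cup y$. A state with no valid input is a *deadlock*.

### B. Definitions

A *strategy* consists of a finite memory set $M$, an initial memory value, and a partial function
$$f:M\times\Sigma\times 2^{\mathrm{AP}_{\mathrm{env}}}\to M\times 2^{\mathrm{AP}_{\mathrm{sys}}}$$
whose answers to valid inputs are valid outputs. A *play* of $f$ from $s$ is a sequence of states $\sigma=\sigma_0\sigma_1\cdots$ with $\sigma_0=s$, in which the environment picks valid inputs and $f$ answers them. A play ends only at a deadlock, or when $f$ has no answer to the chosen input.

A strategy *wins* a condition $\chi$ from a set of states if all its plays from that set satisfy $\chi$. The set of states from which some strategy wins $\chi$ is denoted by $W_\chi$. Since $\Sigma$ is finite, one strategy wins from all of $W_\chi$: it records the first state and follows a strategy chosen for that state.

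To *restart* $f$ at position $k$ of a play $\sigma$ is to take the memory value of $f$ at that position as the initial one. If $\tau$ is a play of the restarted strategy from $\sigma_k$, then $\sigma_0\cdots\sigma_{k-1}\tau$ is a play of $f$.

### C. Generalized Reactivity (1)

A GR(1) condition has the form
$$\varphi:=A\to\bigwedge_{j=1}^{n}\Box\Diamond\psi_j^{\mathrm{sys}},\qquad A:=\bigwedge_{i=1}^{m}\Box\Diamond\psi_i^{\mathrm{env}},\tag{1}$$
where $n\ge1$ and the $\psi$'s are Boolean formulas.

Call a play *blocked* if it is infinite and violates $A$, or if it ends in a deadlock. A play satisfies $A\to\chi$ if it is blocked or satisfies $\chi$. On a finite play, $\Diamond$ and $\bigcirc$ refer to existing positions only, and $\Box\Diamond\psi$ is false. In particular, a strategy that wins $\varphi$ never lacks an answer.

*Remark 1:* Adding or removing a finite prefix does not change whether a play is blocked, nor whether it satisfies $\varphi$. Indeed, both properties depend only on the tail of an infinite play, or on the last state of a finite one.

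## III. DECOMPOSITION FOR SINGLETON GUARANTEES

From now on, $[[\psi_j^{\mathrm{sys}}]]=\{g_j\}$ for every $j$. We call $g_1,\dots,g_n$ the *goals*. They need not be distinct. Indices of goals and guarantees are read modulo $n$.

### A. Reachability Games

A play $\sigma$ *reaches* $g_j$ if $\sigma_k=g_j$ for some $k\ge0$. There is one exception: **if all the goals coincide, as they do when $n=1$, we require $k\ge1$.** Write $\Diamond^{*}\psi_j^{\mathrm{sys}}$ for this property. Thus $\Diamond^{*}$ is the ordinary $\Diamond$, except when all goals coincide, in which case it is $\bigcirc\Diamond$. Define
$$\varphi_0^{\mathrm{reach}}:=A\to\mathtt{False},\qquad \varphi_j^{\mathrm{reach}}:=A\to\Diamond^{*}\psi_j^{\mathrm{sys}}\quad(1\le j\le n),\tag{2}$$
and let $R_j$ be the winning set of $\varphi_j^{\mathrm{reach}}$. Every blocked play satisfies $\varphi$, and every play satisfying $\varphi$ satisfies $\varphi_j^{\mathrm{reach}}$ for $j\ge 1$. Hence
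$$R_0\subseteq W_\varphi\subseteq R_j\qquad(1\le j\le n).\tag{3}$$

### B. The $n+1$ Games

For $0\le j\le n$, *game $j$* has the winning condition $\varphi_j^{\mathrm{reach}}$ and the set of initial states $\Theta_j$, where
$$\Theta_0=[[\theta]],\qquad \Theta_1=[[\theta]]\cup\{g_n\},\qquad \Theta_j=\{g_{j-1}\}\quad(2\le j\le n).$$
The game is *winnable* if $\Theta_j\subseteq R_j$. No game refers to the solution of another. Apart from the exception above, these are the games of [4], numbered here by their targets.

## IV. THE CHAINED STRATEGY

Given strategies $f_1,\dots,f_n$, again indexed modulo $n$, the *chained strategy* $F$ plays in *legs* $\ell=1,2,3,\dots$, as follows.

> In leg $\ell$, run $f_\ell$ from its initial memory value. The leg is completed as soon as it reaches $g_\ell$. Leg $\ell+1$ then starts from that state.

The memory of $F$ is finite. It holds $\ell$ modulo $n$, the memory of $f_\ell$, and a bit recording whether the leg has made a move.

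A completed leg may contain no move, but $n$ consecutive completed legs contain at least one. Otherwise all goals would equal the current state, and in that case reaching a goal requires a move. So $F$ is well defined, and a play in which every leg is completed visits every goal infinitely often.

## V. DISCUSSION

The idea of the proof is that one unblocked play of a winning strategy shows all the goals to be winning states. Such a play meets every guarantee, and it stays inside $W_\varphi$. For general guarantees, this gives only one winning state in each set $[[\psi_j^{\mathrm{sys}}]]$. For singletons, that state is the whole set.

The proof in [4] instead passes through an auxiliary condition $\bar\varphi$ and has three steps:

1. A strategy for $\bar\varphi$ is converted into one for $\varphi$ by resetting its memory to values taken from a reference play. This needs separate arguments for well-definedness and for recurrence.
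2. Strategies for the reachability games are extracted from a strategy for $\bar\varphi$.
3. These strategies are patched together inductively into a strategy for $\bar\varphi$.

In our proof, the first step disappears. The second reduces to Remark 1, which holds for $\varphi$ but not for $\bar\varphi$. The third is replaced by a look at the last leg of a play.

Two statements in the arXiv version of [4] need repair, and one example shows both. Take two states $a$ and $b$, let every move lead to $b$, let $A$ be true, and start at $a$. The only play is $abbb\cdots$.

- Let $n=1$ and $g_1=a$. The play violates $\varphi$, but it satisfies $\Diamond\psi_1^{\mathrm{sys}}$ at time $0$. Thus the decomposition is false without the exception in Section III-A.
- Let $n=2$, $g_1=a$ and $g_2=b$. The play again violates $\varphi$. Yet it satisfies $\Diamond\psi_1^{\mathrm{sys}}$ and both conjuncts $\Diamond(\psi_j^{\mathrm{sys}}\to\Diamond\psi_{j+1}^{\mathrm{sys}})$ printed in [4, eq. (11)]. These implications must be conjunctions, as they are at several points in the proofs there. The antecedent of that equation must also be read as $A$.

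## VI. RESULTS

*Theorem 2 (Decomposition [4]):* Suppose that $[[\psi_j^{\mathrm{sys}}]]=\{g_j\}$ for $1\le j\le n$, and define games $0,\dots,n$ as in Section III. Then $\varphi$ is winnable from $[[\theta]]$ if and only if

- (a) game $0$ is winnable, or
- (b) games $1,\dots,n$ are all winnable.

In case (a), any strategy winning game $0$ wins $\varphi$ from $[[\theta]]$. In case (b), so does the chain $F$ of any strategies $f_1,\dots,f_n$ winning games $1,\dots,n$.

Thus the $n+1$ games both decide realizability and supply a finite-memory controller. Appendix I contains the proof.

The theorem also determines the whole winning set. Define
$$\bar\varphi:=A\to\bigwedge_{j=1}^{n}\Diamond\big(\psi_{j-1}^{\mathrm{sys}}\wedge\Diamond^{*}\psi_j^{\mathrm{sys}}\big).\tag{4}$$
This is the corrected auxiliary condition of [4], without its redundant conjunct $\Diamond\psi_1^{\mathrm{sys}}$.

*Corollary 3:* Under the hypothesis of Theorem 2,
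$$W_{\bar\varphi}=W_\varphi=\begin{cases}R_1&\text{if } g_{j-1}\in R_j\text{ for all }1\le j\le n,\\ R_0&\text{otherwise.}\end{cases}$$

The first equality is the corrected form of [4, Claim 2]. Appendix II contains the proof.

*Remark 4:* Theorem 2 does not depend on two choices made in the model.

- Deadlocks may be counted against the system, provided that this is done in every game. One deletes them from the definition of a blocked play. The proof uses only Remark 1 about blocked plays, and that remark still holds.
- A strategy for a reachability game may be required to keep answering after it reaches its target. The necessity proof produces strategies that win $\varphi$, and these always answer. The sufficiency proof then merely has a stronger hypothesis.

## VII. CONCLUSION

The decomposition of GR(1) games with singleton guarantees rests on two facts. A winning strategy still wins when it is restarted at a goal, and a play of the chained strategy either completes every leg or is blocked in its last one. The proof uses the liveness assumptions only through Remark 1, so it applies unchanged to any prefix-independent assumption.

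## APPENDIX I
## PROOF OF THEOREM 2

*Proof:* *Necessity.* Let $f$ win $\varphi$ from $[[\theta]]$. If all its plays from $[[\theta]]$ are blocked, then (a) holds. Otherwise one of them, $\sigma$, is not blocked, and so it visits every goal. Restart $f$ at a position $k$ with $\sigma_k=g_j$. For each resulting play $\tau$ from $g_j$, the play $\sigma_0\cdots\sigma_{k-1}\tau$ of $f$ satisfies $\varphi$, and hence so does $\tau$ by Remark 1. Thus every goal lies in $W_\varphi$, as does $[[\theta]]$. By (3), $\Theta_j\subseteq W_\varphi\subseteq R_j$ for $1\le j\le n$, which is (b).

*Sufficiency.* In case (a), every play of the given strategy from $[[\theta]]$ is blocked and so satisfies $\varphi$. In case (b), let $\sigma$ be a play of $F$ from $[[\theta]]$. If every leg is completed, then $\sigma$ visits every goal infinitely often. Otherwise $\sigma$ has a last leg $\ell$, which is an entire play of $f_\ell$ that does not reach $g_\ell$. This leg starts in $[[\theta]]$ if $\ell=1$ and at $g_{\ell-1}$ if $\ell>1$, so it starts at an initial state of the game that $f_\ell$ wins. It is therefore blocked, and by Remark 1 so is $\sigma$. Either way, $\sigma$ satisfies $\varphi$. ∎

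## APPENDIX II
## PROOF OF COROLLARY 3

*Proof:* Apply Theorem 2 with $[[\theta]]=\{s\}$. It says that $s\in W_\varphi$ if and only if either $s\in R_0$, or else $s\in R_1$ and $g_{j-1}\in R_j$ for all $j$. Since $R_0\subseteq R_1$, this gives the formula for $W_\varphi$.

As $\varphi$ implies $\bar\varphi$, we have $W_\varphi\subseteq W_{\bar\varphi}$. Conversely, let $f$ win $\bar\varphi$ from $s$. If all its plays from $s$ are blocked, then $s\in R_0\subseteq W_\varphi$. Otherwise fix an unblocked play $\sigma$ of $f$ from $s$. By (4), it visits every goal.

Given $j$, restart $f$ at the first position $k$ with $\sigma_k=g_{j-1}$, and let $\tau$ be a resulting unblocked play from $g_{j-1}$. The play $\sigma_0\cdots\sigma_{k-1}\tau$ of $f$ is unblocked, so by (4) it has a suffix that starts at $g_{j-1}$ and reaches $g_j$. By the choice of $k$, this is a suffix of $\tau$, so $\tau$ reaches $g_j$. Hence $g_{j-1}\in R_j$ for all $j$, and the formula gives $W_\varphi=R_1$. Finally, $\bar\varphi$ implies $\varphi_1^{\mathrm{reach}}$, so $s\in R_1=W_\varphi$. ∎
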